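# Rows, Columns and Reductions between Representation Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Warmuth characterized free reducibility between representation classes by an inclusion between sets of dichotomies. We derive both directions of this characterization at once, by reading a single matrix equation first by rows and then by columns. As in the original proof, the transformation of representations may depend on the size bound $s$. The original definition excludes this dependence, and we show that with that definition the theorem is false in general. We also give a short direct proof of its principal application, a pair of non-reductions involving boxes.

## 1 Introduction

Learning problems in Valiant's PAC model [8] can be compared by the prediction preserving reductions of Pitt and Warmuth [7]. To prove that certain reductions do not exist, Warmuth [9] dropped all computability requirements and studied the resulting *free* reductions (defined in Section 2). His main theorem [9, Theorem 8.8] characterizes them combinatorially.

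The proof in [9], the only one known to us, treats the two implications separately. One builds a sequence of words from a reduction. The other builds a word transformation on representatives of equivalence classes, extends it to all words, and then builds a representation transformation. We replace these constructions by one observation (Section 3). The existence of a reduction can be expressed by the rows of a matrix of labels, or equally by its columns, and passing to representatives does not change the set of columns.

The matrix viewpoint is not new. It underlies the rectangular reductions of Babai, Frankl and Simon [2] and the embeddings of Ben-David and Litman [3], and the columns form the familiar dual concept class. Apart from [9], the closest argument we know is in Kalajdzievski [5, Section 1.3], who notes that a concept space and its quotient embed in each other. Like Warmuth, he gives a map for each direction.

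One qualification is needed. The definition in [9] does not give the size bound $s$ to the representation transformation, but the transformation constructed in the proof there depends on $s$. We prove the theorem, for all representation classes, with this dependence allowed. Without it, one implication is false (Section 4). The implication used for proving non-reductions holds under both definitions, and so do the non-reductions of Section 5. None of our proofs relies on a cited result.

## 2 The definition of free reducibility

A *representation class* consists of a nonempty set $R$ of words, an alphabet $\Sigma$, and a concept $c(r)\subseteq\Sigma^*$ for each $r\in R$. Alphabets may be infinite. The *label* $\ell(r,w)$ is $+$ if $w\in c(r)$ and $-$ otherwise. We think of $\ell$ as a matrix with a row for each representation and a column for each word. Subscripts distinguish the data of two classes $R_1$ and $R_2$.

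We write $L^{[n]}$ for the set of words in $L$ of length at most $n$. The parameters $s$ and $n$ are positive integers. Polynomials serve only as upper bounds, so we take their coefficients to be nonnegative integers. A function is *polynomially length preserving* if its output length is bounded by a polynomial in its input length, with numbers written in unary.

A reduction should translate words and representations separately while keeping all labels.

**Definition 2.1** *$R_1$ is* freely reducible *to $R_2$, written $R_1\sqsubseteq R_2$, if there are polynomially length preserving functions $f:\Sigma_1^*\times\mathbb N^2\to\Sigma_2^*$ and $g:R_1\times\mathbb N^2\to R_2$ such that*

$$\ell_1(r,w)=\ell_2\big(g(r,s,n),f(w,s,n)\big)$$

*for all $s,n$, all $r\in R_1^{[s]}$ and all $w\in\Sigma_1^{[n]}$. We write $R_1\sqsubseteq_0R_2$ if $g$ can be taken to be a function of $r$ and $n$ alone.*

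The relation $\sqsubseteq_0$ is the one obtained from the literal wording of [9, Definition 5.2]. We return to it in Section 4.

The values of $f$ for $|w|>n$ and of $g$ for $|r|>s$ are irrelevant and may be set to constants. Thus a free reduction amounts to two polynomials $p,q$ and, for each $s,n$, a label preserving pair of maps

$$\Sigma_1^{[n]}\to\Sigma_2^{[p(s,n)]},\qquad R_1^{[s]}\to R_2^{[q(s,n)]}.$$

**Definition 2.2** *The set of* dichotomies *that $A\subseteq R$ induces on a sequence of words $D=(d_i)_{i\in I}$ is*

$$\Pi_A(D)=\{(\ell(r,d_i))_{i\in I}:r\in A\}.$$

*A set of words is regarded as a sequence indexed by itself.*

**Definition 2.3** *A* set of representatives *$P_{s,n}\subseteq\Sigma_1^{[n]}$ contains exactly one word for each distinct column of the matrix $\ell_1$ restricted to $R_1^{[s]}\times\Sigma_1^{[n]}$.*

We fix any such sets. They are called $P(\equiv_{R_1,s,n})$ in [9]. They may be infinite, and we use the axiom of choice freely.

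## 3 The characterization by dichotomies

The following is Theorem 8.8 of [9], in the positive form stated at the start of its proof there.

**Theorem 3.1** [9] *$R_1\sqsubseteq R_2$ iff there are polynomials $p,q$ such that, for all $s,n$, some sequence $D$ of words of $\Sigma_2^{[p(s,n)]}$, indexed by $P_{s,n}$, satisfies*

$$\Pi_{R_1^{[s]}}(P_{s,n})\subseteq\Pi_{R_2^{[q(s,n)]}}(D).$$

**Proof:** Fix $p,q,s,n$, and put $A=R_1^{[s]}$, $X=\Sigma_1^{[n]}$, $B=R_2^{[q(s,n)]}$ and $Y=\Sigma_2^{[p(s,n)]}$. For $S\subseteq X$ consider the statement

$$\exists f:S\to Y\ \ \exists g:A\to B\quad \ell_1(r,w)=\ell_2(g(r),f(w))\ \text{ for all } r\in A,\ w\in S.\tag{1}$$

Given $f$, the value $g(r)$ can be chosen separately for each row $r$. Given $g$, the value $f(w)$ can be chosen separately for each column $w$. So (1) is equivalent to each of

$$\exists f:S\to Y\quad \Pi_A(S)\subseteq\Pi_B\big((f(w))_{w\in S}\big),\tag{2}$$

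$$\exists g:A\to B\quad \{(\ell_1(r,w))_{r\in A}:w\in S\}\subseteq\{(\ell_2(g(r),y))_{r\in A}:y\in Y\}.\tag{3}$$

By the definition of $P_{s,n}$, statement (3) is the same for $S=X$ as for $S=P_{s,n}$. Hence (1) for $X$ is equivalent to (2) for $P_{s,n}$. Prefixing both with "there are $p,q$ such that for all $s,n$" gives the theorem. □

## 4 Independence of the size bound

Since $\sqsubseteq_0$ implies $\sqsubseteq$, the condition of Theorem 3.1 is necessary for $R_1\sqsubseteq_0R_2$. We now show that it is not sufficient. This section is not needed for the proof above. Its purpose is to show that the dependence on $s$ cannot be removed from the theorem.

Let $R_{DNF}$ be the class of DNF formulas, with the conventions of [9]. A formula specifies its number $k\ge1$ of variables, this number and all indices are written in binary, and the concept is a subset of $\{0,1\}^k$. Let $R_{\mu DNF}$ be the subclass in which no variable occurs twice. The reduction below is the substitution argument of Kearns, Li, Pitt and Valiant [6].

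**Theorem 4.1** *$R_{DNF}\sqsubseteq R_{\mu DNF}$, but $R_{DNF}\not\sqsubseteq_0R_{\mu DNF}$. Thus Theorem 3.1 is false with $\sqsubseteq_0$ in place of $\sqsubseteq$.*

**Proof:** Let $f(w,s,n)=w^s$, the concatenation of $s$ copies of $w$. A formula $r$ with $k$ variables and $|r|\le s$ has at most $s$ occurrences of variables. If the $j$th occurrence is $x_i$, replace it by $x_{(j-1)k+i}$, keeping its sign. Let $g(r,s,n)$ be the result, regarded as a formula with $sk$ variables. It lies in $R_{\mu DNF}$ and has length polynomial in $s$. The labels agree when $|w|=k$, and both are $-$ otherwise. This proves the first claim.

Now suppose that $f(w,s,n)$ and $g(r,n)$ witness $R_{DNF}\sqsubseteq_0R_{\mu DNF}$. Let $t_n$ be $x_1\vee\neg x_1$, regarded as a formula with $n$ variables, and let $m$ be the number of variables of $g(t_n,n)$. For every $s\ge|t_n|$ and $w\in\{0,1\}^n$, the word $f(w,s,n)$ satisfies $g(t_n,n)$ and therefore has length $m$. Taking $s=|t_n|$ shows that $m$ is bounded by a polynomial in $n$.

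Next take $s\ge|t_n|$ so large that every nonempty $C\subseteq\{0,1\}^n$ has a DNF formula $r_C$ of length at most $s$. The formula $g(r_C,n)$ accepts a word of length $m$, so it has $m$ variables. Its concept determines $C$, which is its preimage in $\{0,1\}^n$ under $f(\cdot,s,n)$.

However, $R_{\mu DNF}$ has at most $(2m+1)^m+1$ concepts on $m$ variables. Each variable is either absent or placed, with one of two signs, in one of at most $m$ terms, and the extra $1$ allows for the constant true. Hence

$$2^{2^n}-1\le(2m+1)^m+1,$$

which fails for large $n$. □

Giving $s$ to $g$ is the natural repair. It does no harm to prediction, because the predictor never evaluates $g$. It is done tacitly in the proof of [9, Theorem 5.11] as well, and explicitly in the reductions of Angluin and Kharitonov [1].

If one prefers to keep $\sqsubseteq_0$, the columns still give an exact criterion, since the passage between (1) and (3) leaves $g$ unchanged. Namely, $R_1\sqsubseteq_0R_2$ iff there are a polynomial $p$ and a polynomially length preserving $g:R_1\times\mathbb N\to R_2$ such that $g(\cdot,n)$ satisfies the inclusion in (3), with $S=\Sigma_1^{[n]}$, for all $s,n$.

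The criterion by dichotomies also remains exact when a representation in $R_2$ can attend to one block of a word and ignore the rest.

**Definition 4.2** *$R_2$ admits* selection *if there are polynomially length preserving maps $(y_1,\dots,y_s)\mapsto\langle y_1,\dots,y_s\rangle$, from lists of words in $\Sigma_2^*$ to $\Sigma_2^*$, and $(r,i)\mapsto r^{(i)}$, from $R_2\times\mathbb N$ to $R_2$, such that*

$$\ell_2(r^{(i)},\langle y_1,\dots,y_s\rangle)=\ell_2(r,y_i)\quad\text{whenever } i\le s.$$

*Here the length of a list is $s+\sum_j|y_j|$.*

DFAs and NFAs over $\{0,1\}$ admit selection. Write each bit twice and end each block with the pair $01$. The new automaton reads pairs, skips $i-1$ blocks, simulates $r$ on the next block, and then enters an accepting or a rejecting sink.

**Theorem 4.3** *If $R_2$ admits selection, then $R_1\sqsubseteq R_2$ implies $R_1\sqsubseteq_0R_2$. For such $R_2$, Theorem 3.1 holds under both definitions.*

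**Proof:** Given a free reduction $f,g$, put

$$f'(w,s,n)=\langle f(w,1,n),\dots,f(w,s,n)\rangle,\qquad g'(r,n)=g(r,i,n)^{(i)},$$

where $i=\max(1,|r|)$. Both maps are polynomially length preserving. If $|r|\le s$ and $|w|\le n$, then $i\le s$ and

$$\ell_2(g'(r,n),f'(w,s,n))=\ell_2(g(r,i,n),f(w,i,n))=\ell_1(r,w).\qquad\square$$

## 5 Direct proofs of non-reductions

The class $R_{SINGLE}$ has, for each bit pattern $u$, a representation $r_u$ of length $O(|u|)$ with concept $\{0,1\}^{|u|}-\{u\}$. In the class $R_\Box$, a word $a_1b_1\cdots a_db_d$ of $2d$ reals represents the box $[a_1,b_1]\times\dots\times[a_d,b_d]$, whose points are words of length $d$.

In [9] the next theorem is obtained through two corollaries of the characterization and the VC dimension. None of these is needed. The first half below keeps Warmuth's idea of counting faces, which also gives the VC dimension of boxes [4], but it avoids his enclosing box and case distinction.

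**Theorem 5.1** [9, Theorem 8.13] *$R_{SINGLE}\not\sqsubseteq R_\Box$ and $R_\Box\not\sqsubseteq R_{SINGLE}$. The same therefore holds for $\sqsubseteq_0$.*

**Proof:** Suppose that $f,g$ reduce $R_{SINGLE}$ to $R_\Box$. Let $n\ge2$, and let $s=O(n)$ bound $|r_u|$ for all $u\in\{0,1\}^n$. Put $y_u=f(u,s,n)$, and let $B_u$ be the box represented by $g(r_u,s,n)$. Then $y_v\in B_u$ iff $v\ne u$. Any two of the points lie in a common box, so all the points and boxes have the same dimension $d$, which is polynomially bounded in $n$.

The point $y_u$ violates an inequality of $B_u$ that all the other points satisfy. So in some coordinate it is strictly the largest or strictly the smallest. At most $2d$ of the points can have this property. Hence $2^n\le2d$, which fails for large $n$.

Suppose next that $f,g$ reduce $R_\Box$ to $R_{SINGLE}$. Take $s=2$ and $n=1$, and let $y_1,y_2,y_3$ be the images of the reals $1,2,3$. The image of the interval $[1,3]$ contains all three words, so they have the same length. The image of $[1,1]$ contains $y_1$, so it omits just one word of that length, and thus $y_2=y_3$. But the image of $[1,2]$ contains $y_2$ and omits $y_3$, a contradiction. □

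## 6 Conclusion

A free reduction is an equation between matrices with two unknown maps. Eliminating the representation transformation gives Warmuth's inclusion of dichotomies. Eliminating the word transformation gives an inclusion of columns, in which duplicate columns play no role. Together these two facts prove the characterization.

They also explain the difficulty with the size bound. Once $g$ has been eliminated separately for each $s$, nothing forces its values for different $s$ to agree. Theorem 4.1 shows that agreement can be impossible, and Theorem 4.3 gives a condition under which it can be arranged. We leave open the problem of describing exactly those $R_2$ for which $R_1\sqsubseteq R_2$ always implies $R_1\sqsubseteq_0R_2$.

## References

[1] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 50(2):336–355, 1995.

[2] L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. In *Proceedings of the 27th Annual IEEE Symposium on Foundations of Computer Science*, pages 337–347, 1986.

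[3] S. Ben-David and A. Litman. Combinatorial variability of Vapnik-Chervonenkis classes with applications to sample compression schemes. *Discrete Applied Mathematics*, 86(1):3–25, 1998.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, 36(4):929–965, 1989.

[5] D. Kalajdzievski. *Measurability Aspects of the Compactness Theorem for Sample Compression Schemes.* M.Sc. thesis, University of Ottawa, 2012. arXiv:1205.5819.

[6] M. Kearns, M. Li, L. Pitt, and L. G. Valiant. On the learnability of Boolean formulae. In *Proceedings of the 19th Annual ACM Symposium on Theory of Computing*, pages 285–295, 1987.

[7] L. Pitt and M. K. Warmuth. Reductions among prediction problems: On the difficulty of predicting automata. In *Proceedings of the 3rd Annual IEEE Conference on Structure in Complexity Theory*, pages 60–69, 1988.

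[8] L. G. Valiant. A theory of the learnable. *Comm. ACM*, 27(11):1134–1142, 1984.

[9] M. K. Warmuth. Towards representation independence in PAC learning. In *Analogical and Inductive Inference*, Lecture Notes in Computer Science 397, pages 78–103, Springer, 1989.
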